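# Identifiability of hidden stochastic models by contrast minimization and deconvolution: log-normal tails, resonances and application to the Stochastic Volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Kolei's deconvolution contrast sees a hidden autoregression only through the product $l=bf$ of its drift and its invariant density. We ask when this product determines the drift. For drifts of growth rate at most $\rho$, we find an explicit critical value of $\rho$, which is positive only for innovations with at most log-normal tails. Above it, the drift is nowhere locally identified. Below it, identification holds around the linear drift $\phi x$ if and only if $\phi$ is not one of the numbers $-(k-1)^{-1/k}$, $k=3,5,7,\dots$ For Student innovations, every AR(1) model with $0<|\phi|<1$ lies in smooth families of contractions, of arbitrarily large dimension, along which $l$ is constant. This gives Stochastic Volatility models whose parameter can be estimated at rate $\sqrt n$, although the contrast does not depend on it.

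## 1 Introduction

We consider the hidden stochastic model

$$
\begin{cases}Y_i=X_i+\varepsilon_i,\\ X_{i+1}=b(X_i)+\eta_{i+1},\end{cases}\tag{1}
$$

in which only $Y_1,\dots,Y_n$ are observed. The two noises are centered, i.i.d. and independent of each other. The density $f_\varepsilon$ of $\varepsilon_i$ is known and its Fourier transform never vanishes. The innovations $\eta_i$ have density $g$, and $(X_i)$ is stationary with density $f_b$. We call
$$l_b=b\,f_b$$
the *numerator* of the model, after its place in the Nadaraya–Watson ratio.

Comte, Lacour and Rozenholc [CLR10] estimate $l_b$ and $f_b$ by deconvolution and take their quotient. For a parametric drift, Comte and Taupin [CT01] and Dedecker, Samson and Taupin [DST14] use modified least squares, the latter with a weight function. El Kolei [EK13] avoids the weight by fitting the numerator alone, and proves consistency and asymptotic normality. That theorem assumes that the numerator identifies the parameter, and the assumption is checked for a linear drift with Gaussian innovations. Its analogue is again a hypothesis in the extension by El Kolei and Pelgrin [EP15, A7].

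*Does the numerator determine the drift?* For a scalar ergodic diffusion with constant volatility it does, because $bf=\sigma^2f'/2$, so that $bf$ gives $\sigma$, $f$ and $b$. Schwank and Drton [SD26] study the recovery of multivariate drifts from the stationary density. Gassiat, Le Corff and Lehéricy [GLL20] identify models such as (1) from the full law of the observations, even with unknown noise. These results do not cover the map $b\mapsto l_b$ in discrete time, and we know of no earlier study of it. We show that the answer is governed by the tails of $g$ and by a sequence of resonant coefficients.

**Applications:** We return to the two examples of [EK13].

*(i) AR(1) model with measurement noise.* With known Gaussian innovations and $\phi>-4^{-1/5}$, the numerator identifies all drifts near $\phi x$. It does not identify all bounded drifts.

*(ii) Stochastic Volatility (SV) model.* With Student innovations in the log-volatility, the contrast can be constant on an identifiable family of any dimension. This happens at the parameter values simulated in [EK13].

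**Organization of the paper:** Section 1.1 recalls the contrast, and Section 1.2 states the results and the strategy of the proofs. Section 2 treats the applications. The proofs are in the appendices.

**Notations:** We write $v^*(\omega)=\int e^{i\omega x}v(x)dx$ and $\langle x\rangle=(1+x^2)^{1/2}$. We put $g_t=g(\cdot-t)$ and $g'_t=g'(\cdot-t)$. For a weight $W$, the space $\mathbb L^1_W$ has norm $\|v\|_W=\int|v|W$. The space $\mathbb L^2_r$ has norm $\|\langle x\rangle^rv\|_2$, and the Sobolev space $H^r$ is its Fourier image. The constant $C$ may change from line to line.

### 1.1 Procedure: the contrast and the numerator

For a parametric family with drifts $b_\theta$, invariant densities $f_\theta$ and numerators $l_\theta$, the estimator of [EK13] minimizes the empirical mean of
$$
m_\theta(Y_i,Y_{i+1})=\|l_\theta\|_2^2-2Y_{i+1}u^*_{l_\theta}(Y_i),\qquad u_v(\omega)=\frac{v^*(-\omega)}{2\pi f^*_\varepsilon(\omega)}.
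$$
This requires $l_\theta\in\mathbb L^1\cap\mathbb L^2$ and $u_{l_\theta}\in\mathbb L^1$. The limit contrast is
$$
\mathbf Pm_\theta=\|l_\theta-l_{\theta_0}\|_2^2-\|l_{\theta_0}\|_2^2 .
$$
The hypothesis under study, with its label in [EK13], is the following.

**(CT):** $\theta_0$ is the only minimizer of $\mathbf Pm_\theta$, and the Hessian $V_{\theta_0}=2\big(\int\partial_jl_{\theta_0}\,\partial_kl_{\theta_0}\big)_{j,k}$ is non-singular.

**Some assumptions.** Throughout, $g$ is positive and $C^1$, has finite variance, and satisfies $\int(1+|y|)|g'(y)|dy<\infty$. For $0<\rho<1$, let $\mathcal B_\rho$ be the set of continuous drifts with
$$|b(x)|\le\rho(1+|x|).$$
It carries the topology of uniform convergence on compact sets. Each of these drifts defines a geometrically ergodic chain.

We keep $g$ fixed, because the numerator alone says nothing about it.

**Proposition 1.** *For every such $g$ and every $l\in\mathbb L^1$, there is a measurable drift $b$ for which the chain has an invariant density $f$ with $bf=l$. If $l$ is continuous and compactly supported, so is $b$.*

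**Remark 1.** The contrast can therefore estimate the innovation variance only through the parametric form imposed on the drift.

### 1.2 Identifiability properties of the contrast

We measure the tails of $g$ on the log-normal scale:
$$
W_c(x)=e^{c\log^2(e+|x|)},\qquad c_g=\sup\Big\{c\ge0:\int|g'|W_c<\infty\Big\},\qquad \rho_g=e^{-1/(2c_g)}\in[0,1].
$$
Gaussian and logistic laws have $\rho_g=1$, and Student laws have $\rho_g=0$. If $\eta=\sinh(sZ)$ with $Z$ standard normal, then $\rho_g=e^{-s^2}$.

The set of *resonances* is
$$
\mathcal R=\{-(k-1)^{-1/k}:\ k=3,5,7,\dots\}.
$$
It does not depend on $g$. Its largest element is $-4^{-1/5}\approx-0.758$, and it accumulates only at $-1$.

**Theorem 1.1.** *Let $0<\rho<1$.*

*(i) If $\rho>\rho_g$, every non-empty open subset of $\mathcal B_\rho$ contains two distinct compactly supported drifts with the same numerator.*

*(ii) If $|\phi|<\rho<\rho_g$ and $\phi\in\mathcal R$, every neighbourhood of the drift $\phi x$ in $\mathcal B_\rho$ contains such a pair.*

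*(iii) Suppose that $|\phi|<\rho<\rho_g$ and $\phi\notin\mathcal R$, and let $1/(2\log(1/\rho))<c<c_g$. There are a neighbourhood $\mathcal U$ of $\phi x$ in $\mathcal B_\rho$ and a constant $C$ such that*
$$
\int|\tilde b-b|\,f_b\le C\,\|l_{\tilde b}-l_b\|_{W_c}\qquad\text{for all }b,\tilde b\in\mathcal U.\tag{2}
$$

**Corollary 1.** *The map $b\mapsto l_b$ is one-to-one on the whole of $\mathcal B_\rho$ for some $\rho>0$ if and only if $c_g>0$. When $g$ has finite Fisher information, this is equivalent to*
$$\mathbb E\,e^{c\log^2(e+|\eta_1|)}<\infty\quad\text{for some }c>0.$$

**Corollary 2.** *In case (iii), let $\theta\mapsto b_\theta\in\mathcal U$ be one-to-one and let $\theta_0$ be an interior parameter. Suppose that, at $\theta_0$, $b_\theta(x)$ is differentiable in $\theta$ for each $x$, and $l_\theta$ is differentiable in $\mathbb L^2\cap\mathbb L^1_{W_c}$. Suppose also that no non-trivial linear combination of the $\partial_jb_{\theta_0}$ vanishes almost everywhere. Then **(CT)** holds.*

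The pairs given by (i) need not be contractions, nor smooth enough for deconvolution. For Student innovations, the failure occurs at the linear model itself and among smooth contractions.

**Theorem 1.2.** *Let $g(y)\propto(1+y^2/a^2)^{-(\nu+1)/2}$ with $\nu>2$ and $a>0$, and let $0<|\phi|<1$. For every $d\ge1$ there are a closed ball $\Theta\subset\mathbb R^d$ centered at $0$ and odd $C^\infty$ drifts $(b_\theta)_{\theta\in\Theta}$, with $b_0(x)=\phi x$, such that:*

*(i) $l_\theta=l_0$ for all $\theta\in\Theta$;*

*(ii) $\sup_x|\partial_x^j(b_\theta(x)-\phi x)|\le C_j|\theta|$ for all $j\ge0$, and each $b_\theta$ is a strictly monotone contraction;*

*(iii) the map $\theta\mapsto f_\theta/f_0\in\mathbb L^\infty$ is one-to-one and real-analytic, with linearly independent partial derivatives at $0$.*

Here is the strategy of the proofs. When $l$ is given, the invariant density solves
$$f(y)=\int g\big(y-l(x)/f(x)\big)f(x)\,dx.$$
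On perturbations of zero mass, the derivative of the right side is
$$
K_bv=\int\kappa_{b(x)}\,v(x)\,dx,\qquad \kappa_t=g_t+t\,g_t'-g.\tag{3}
$$
The term $tg'_t$ appears because extra mass at $x$ forces the drift at $x$ to shrink. It allows a disturbance at distance $R$ to be amplified, on its way back to the origin, by a factor
$$R\cdot\rho R\cdot\rho^2R\cdots\approx\exp\big(\log^2R/(2\log(1/\rho))\big).$$
One large innovation closes the loop, and comparing this gain with the tail of $g$ gives $\rho_g$.

Below $\rho_g$, the operator is compact. At a linear drift its transpose is triangular on polynomials, with eigenvalues $(1-k)\phi^k$, and this gives $\mathcal R$. For Student innovations the operator is unbounded. We show that the linearized equation is then always solvable and has an infinite-dimensional kernel.

Several ingredients are classical. The link between a change of degree and bifurcation is due to Krasnosel'skii [Kr64]. The role of positive feedback circuits in producing several equilibria is familiar from [So03]. The scale $e^{c\log^2x}$ appears in the theory of differential equations with a rescaled argument [Ma40, KM71], where the Mellin transform is also a standard tool.

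## 2 Applications

### 2.1 The Gaussian AR(1) model with measurement noise

Let $g$ be the $\mathcal N(0,\sigma^2)$ density, with $\sigma$ known. Since $\rho_g=1$, Corollary 2 applies for every $\phi\in(-4^{-1/5},1)$. Thus **(CT)** holds for every regular nonlinear enlargement of the AR(1) model that stays in $\mathcal U$, although the invariant densities are not explicit.

Globally, identification fails for drifts of moderate size.

**Proposition 2.** *For $\mathcal N(0,\sigma^2)$ innovations, $b\mapsto l_b$ is one-to-one on the continuous drifts with $\|b\|_\infty\le1.43\,\sigma$. It is not one-to-one on those with $\|b\|_\infty\le1.6\,\sigma$.*

### 2.2 The SV model

The returns are $R_i=e^{X_i/2}\xi_i$, with $\xi_i$ standard normal. The variables $Y_i=\log R_i^2-\mathbb E\log\xi_i^2$ follow (1), and $|f^*_\varepsilon(\omega)|^2=1/\cosh(\pi\omega)$.

**Proposition 3.** *Take the innovations and drifts of Theorem 1.2, with $a>\frac\pi2(1-|\phi|)$ and $\Theta$ small enough. The contrast is well defined and, for every sample, constant on $\Theta$. Nevertheless, $\theta$ has an estimator that is $\sqrt n$-consistent and asymptotically normal at every interior point.*

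The innovation variance is $a^2/(\nu-2)$. At the values $\phi=0.7$ and $\sigma^2=0.3$ used in [EK13], the condition on $a$ holds for every $\nu\ge3$.

### 2.3 Comparison with other methods

The limit criterion of [DST14] is $\int(b_\theta-b_{\theta_0})^2wf_{\theta_0}$, up to a constant. When the weight $w$ is positive, it separates any two drifts. The ratio method of [CLR10] is also unaffected, since it estimates the denominator.

The contrast can be repaired without a weight. When $u_{f_\theta}$ is integrable, add to $m_\theta$ the usual density contrast $\|f_\theta\|_2^2-2u^*_{f_\theta}(Y_i)$. Up to a constant, the limit becomes
$$\|l_\theta-l_{\theta_0}\|_2^2+\|f_\theta-f_{\theta_0}\|_2^2,$$
which vanishes only if the drifts agree.

### 2.4 Summary and Conclusions

For $|\phi|<\rho$ and $\rho\ne\rho_g$, the numerator identifies the drift on a neighbourhood of $\phi x$ in $\mathcal B_\rho$ exactly when $\rho<\rho_g$ and $\phi\notin\mathcal R$. With Student innovations, it can miss arbitrarily many parameters of a smooth model. We do not settle the boundary case $\rho=\rho_g$, which arises only when $0<c_g<\infty$.

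## Appendix A. Ergodicity and degree

**Markov chains.** Let $b$ be measurable, with $|b(x)|\le\rho|x|+C$ and $\rho<1$. Compact sets are small, since $g$ is positive and continuous. The drift criterion with $1+|x|$ gives geometric ergodicity [MT09, Theorem 15.0.1], and the invariant density is positive, bounded and continuous. If a finite function $W\ge0$ satisfies $\mathbb EW(b(x)+\eta_1)\le W(x)/2+C$, then $\int Wf_b<\infty$ [MT09, Theorem 14.3.7].

Let $P_bv=\int g_{b(x)}v(x)dx$. If $v\in\mathbb L^1$ and $v=P_bv$, then $|v|\le P_b|v|$, and both sides have the same integral. Since $g>0$, this forces $v$ to have constant sign. In particular, $v=0$ if $\int v=0$.

**Degree** (see [De85, Chapter 2]). Let $K$ be a compact operator on a real Banach space, with $I-K$ invertible. The Leray–Schauder degree of $I-K$ is
$$\operatorname{sgn}(I-K)=(-1)^m,$$
where $m$ counts the real eigenvalues of $K$ larger than $1$, with algebraic multiplicity. This sign is multiplicative and locally constant in operator norm. If $Kv=\sum_j\psi_j(v)u_j$, it is the sign of $\det\big(I-(\psi_i(u_j))_{i,j}\big)$.

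We use homotopy invariance in the following form. Let $T(s,w)$ be continuous and compact, for $s\in[0,1]$ and $w$ in a closed ball around $0$. Suppose that $0$ is the only fixed point of each $T(s,\cdot)$. If $I-D_wT(s,0)$ exists and is invertible for $s=0$ and $s=1$, then these two operators have the same sign.

## Appendix B. Proof of Theorem 1.1

We first establish two general lemmas. We then prove (i), (iii) and (ii), in this order.

### B.1 Linearization

Put $J_bv=\int g'_{b(x)}v(x)dx$.

**Lemma 1.** *Let $b,\tilde b$ be bounded or in $\mathcal B_\rho$. Set $v=f_{\tilde b}-f_b$ and*
$$b_s=\frac{(1-s)l_b+sl_{\tilde b}}{f_b+sv},\qquad 0\le s\le1.$$
*Then $b_s(x)$ lies between $b(x)$ and $\tilde b(x)$, and*
$$
v=\int_0^1\big[K_{b_s}v-J_{b_s}(l_{\tilde b}-l_b)\big]ds.\tag{4}
$$

*Proof.* The number $b_s(x)$ is a convex combination of $b(x)$ and $\tilde b(x)$. With $t=l/p$, the partial derivatives of $(p,l)\mapsto p\,g(y-l/p)$ are $g_t(y)+tg'_t(y)$ and $-g'_t(y)$. Integrate along the segment from $(f_b(x),l_b(x))$ to $(f_{\tilde b}(x),l_{\tilde b}(x))$, then over $x$, and use $\int v=0$. Fubini's theorem applies because the invariant laws have a first moment. ∎

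Let $b$ be bounded, measurable and zero outside a compact interval $A$. Since $\kappa_0=0$, the continuous function $K_bv$ depends only on $v|_A$. The operator $K_b$ is compact on $\mathbb L^1$ and on $C(A)$, with the same non-zero eigenvalues and multiplicities. The same is true on the weighted space of Section B.3.

We call $b$ *regular* if $I-K_b$ is invertible, and we then call $\operatorname{sgn}(I-K_b)$ its *sign*. If drifts supported in $A$ converge to $b$ boundedly and almost everywhere, their operators converge in norm on $C(A)$. Such approximations therefore eventually have the regularity and the sign of a regular $b$.

Let $E_A$ be the space of continuous drifts vanishing outside $A$, with the supremum norm.

**Lemma 2.** *Let $\mathcal O$ be a non-empty convex set of continuous compactly supported drifts, such that $\mathcal O\cap E_A$ is open in $E_A$ for every $A$. If $b\mapsto l_b$ is one-to-one on $\mathcal O$, then $\mathcal O$ contains a regular drift, and all its regular drifts have the same sign.*

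*Proof.* For $b\in E_A$, consider the compact operator $Q_bv=\int_A(g_{b(x)}-g)v(x)dx$ on $C(A)$. A fixed point of $Q_b$ extends to a fixed point of $P_b$ with zero integral, so it vanishes. Hence $I-Q_b$ is invertible, and $f_b|_A=(I-Q_b)^{-1}g$ is a $C^1$ function of $b$.

It follows that $b\mapsto l_b$ is $C^1$ on $E_A$, with derivative
$$
\beta\mapsto\beta f_b+bv,\qquad\text{where }(I-Q_b)v=-J_b(\beta f_b).
$$
This is a Fredholm operator. Take $A$ with $\mathcal O\cap E_A\neq\emptyset$, and a point $b$ of this set at which the kernel has minimal dimension. By upper semicontinuity, the dimension is constant near $b$. If it were positive, the constant rank theorem would give a curve on which $l_b$ is constant. So the derivative at $b$ is injective.

If $v=K_bv=Q_bv+J_b(bv)$, then $\beta=-bv/f_b$ lies in the kernel of this derivative. Thus $bv=0$, so $v=Q_bv$ and $v=0$. Hence $b$ is regular.

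Now let $(b_s)$ be the segment joining two regular drifts in some $\mathcal O\cap E_A$, and write $f_s=f_{b_s}$. For $w$ in a small ball of $C(A)$, all the drifts $b_{s,w}=b_s/(1+w)$ belong to $\mathcal O$. Set
$$
T(s,w)=f_s^{-1}\big[g+Q_{b_{s,w}}\big((1+w)f_s\big)\big]-1.
$$
This map is continuous and compact, $T(s,0)=0$, and $D_wT(s,0)=f_s^{-1}K_{b_s}f_s$.

If $T(s,w)=w$, then $(1+w)f_s=f_{b_{s,w}}$ on $A$. So $b_{s,w}$ and $b_s$ have the same numerator. They are therefore equal, as are their invariant densities, and $w=0$. Homotopy invariance gives the equality of the signs. ∎

Every neighbourhood of a drift $b_*\in\mathcal B_\rho$ contains a set to which Lemma 2 applies, namely
$$
\mathcal O=\big\{b\text{ continuous, compactly supported}:\ |b|<\rho(1+|x|),\ \ |b-b_*|<\delta\text{ on }[-L,L]\big\}.\tag{5}
$$

### B.2 Proof of (i): the loop at infinity

Suppose that $b\mapsto l_b$ is one-to-one on a set (5). We show that $\rho\le\rho_g$.

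*Step 1: a determinant inequality.* Fix a regular $b_0\in\mathcal O$, supported in a compact interval $A_0\supset[-L,L]$. Put $\tilde\kappa_t=(I-K_{b_0})^{-1}\kappa_t\in\mathbb L^1$. Then
$$
\tilde\kappa_t-\kappa_t=\int_{A_0}\tilde\kappa_{b_0(x)}\,\kappa_t(x)\,dx.\tag{6}
$$
For every $\tau>0$ and every $t$,
$$
\int_{|y-t|\ge\tau|t|}|\kappa_t(y)|dy\le2+\tau^{-1}\int|yg'(y)|dy.\tag{7}
$$
Hence $\int_{A_0}|\kappa_t|$ and $\|\tilde\kappa_t-\kappa_t\|_1$ are bounded in $t$.

Consider finitely many compact sets $A_j$, disjoint from each other and from $A_0$, and numbers $t_j$ with $|t_j|\le\rho|x|$ on $A_j$. We claim that
$$
\det(I-M)\ge0,\qquad\text{where }M_{ij}=\int_{A_i}\tilde\kappa_{t_j}.\tag{8}
$$
Indeed, for $b=b_0+\sum t_j1_{A_j}$,
$$(I-K_{b_0})^{-1}(I-K_b)v=v-\sum_j\tilde\kappa_{t_j}\int_{A_j}v.$$
A negative determinant would make $b$ regular, with sign opposite to that of $b_0$. Approximating $b$ by drifts of $\mathcal O$ would then contradict Lemma 2.

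*Step 2: a geometric chain of scales.* Fix $\lambda>1/\rho$, and fix $L'$ such that $g'$ takes both signs on $[-L',L']$. For large $R$, let $n$ be the largest integer with $R\lambda^{1-n}\ge\log^2R$. Take any $t_1$ with $|t_1|\le2+\|b_0\|_\infty$, and set
$$
t_j=R\lambda^{j-n-1}\ \ (2\le j\le n),\qquad Z_i=t_{i+1}+[-L',L']\ \ (1\le i<n),\qquad Z_n=\{|y|\ge R\}.
$$
For large $R$, the $Z_i$ are disjoint from each other and from $A_0$, and $|t_i|\le\rho|x|$ on $Z_i$. Let
$$m_{ij}=\sup\Big\{\Big|\int_A\tilde\kappa_{t_j}\Big|:\ A\subset Z_i\text{ compact}\Big\}.$$
There are constants $C_0\ge1$ and $c_1>0$, independent of $R$ and $t_1$, with two properties.

- For $j\ne i+1$, we have $m_{ij}\le C_0$. This follows from (7) and Step 1.
- For $i<n$, the integral $\int_A\tilde\kappa_{t_{i+1}}$ takes every value in $[-c_1t_{i+1},c_1t_{i+1}]$ as $A$ runs over the compact subintervals of $Z_i$. Indeed, it is continuous in the endpoints and equals $t_{i+1}\int_{A-t_{i+1}}g'+O(1)$.

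*Step 3: every loop has bounded gain.* Put $\vartheta=6nC_0$. Since $n=O(\log R)$, the box
$$1\le\gamma_i\le c_1t_{i+1}/\vartheta\qquad(1\le i<n)$$
is non-empty for large $R$. On this box define
$$
\Gamma(\gamma)=\max_{j\le i}\ m_{ij}\,\gamma_j\cdots\gamma_{i-1}.
$$
We claim that $\Gamma<2C_0$ everywhere. Since $\Gamma$ is continuous and $\Gamma(1,\dots,1)\le C_0$, it suffices to exclude $\Gamma(\gamma)=2C_0$.

Suppose that this equality holds, with the maximum attained at $(i,j)=(q,p)$. Then $q>p$, because $m_{ii}\le C_0$. Choose $A_q\subset Z_q$ with $|M_{qp}|>m_{qp}/2$. For $p\le i<q$, choose $A_i\subset Z_i$ with $M_{i,i+1}=s_i\vartheta\gamma_i$, where the signs $s_i=\pm1$ are at our disposal. With $D_i=\gamma_1\cdots\gamma_{i-1}$, put
$$
N_{ij}=\frac{D_i}{\vartheta D_j}(I-M)_{ij},\qquad p\le i,j\le q.
$$
By (8), $\det N\ge0$. On the other hand, $N_{i,i+1}=-s_i$, every other entry has modulus at most $1/(3n)$, and $|N_{qp}|>1/(6n)$.

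Move the first column of $N$ to the last place. The result has the form
$$
\begin{pmatrix}S+E&u\\ v&N_{qp}\end{pmatrix},\qquad S=\operatorname{diag}(-s_i),\qquad\|E\|_{\ell^\infty\to\ell^\infty}\le\tfrac13.
$$
The determinant of $S+E$ has the sign of $\det S$, and
$$|v(S+E)^{-1}u|\le\frac13\cdot\frac32\cdot\frac1{3n}=\frac1{6n}.$$
By the Schur complement formula, $\det N$ is non-zero and has the sign of $s_p\cdots s_{q-1}N_{qp}$. The entry $N_{qp}$ does not depend on the $s_i$, so we can make this sign negative. This contradiction proves the claim.

*Step 4: the tails.* Take every $\gamma_i$ maximal. Then
$$
m_{n1}\le2C_0\prod_{j=2}^n\frac{\vartheta}{c_1t_j}=\exp\Big(-(1+o(1))\frac{\log^2R}{2\log\lambda}\Big).
$$
Let $c<1/(2\log\lambda)$. We have shown that $\int_{|y|\ge R}|\tilde\kappa_t|=O(e^{-c\log^2R})$, uniformly in $|t|\le2+\|b_0\|_\infty$. By (6), the same holds for $\kappa_t$.

Since $\partial_t[(g_t-g)/t]=-\kappa_t/t^2$,
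$$
g_2-2g_1+g=-2\int_1^2t^{-2}\kappa_t\,dt.
$$
The second differences of $G(R)=\int_R^\infty g$ therefore satisfy the same bound. Now
$$G(R)=\sum_{k\ge0}(k+1)\big[G(R+k)-2G(R+k+1)+G(R+k+2)\big].$$
So $G(R)=O(e^{-c\log^2R})$ for every $c<1/(2\log\lambda)$. The left tail is treated in the same way. The bound then passes to the tails of $|g'|$, through $g_1'=\kappa_1-g_1+g$.

Thus $c_g\ge1/(2\log\lambda)$. Letting $\lambda\downarrow1/\rho$ gives $\rho\le\rho_g$. ∎

### B.3 Proof of (iii): the spectrum at a linear drift

Let $|\phi|<\rho<\rho_g$. Fix $1/(2\log(1/\rho))<c'<c<c_g$, and write $W=W_c$.

*Compactness.* The function $\log^2(e+u)$ is positive, increasing and concave for $u\ge0$, so $W(x+y)\le W(x)W(y)$. Since $c<c_g$ and $g(x)\le\int_{|y|\ge|x|}|g'|$, both $g$ and $g'$ lie in $\mathbb L^1_W$. Hence $t\mapsto\kappa_t$ is continuous in $\mathbb L^1_W$, and
$$\|g_t\|_W+\|g_t'\|_W\le CW(t),\qquad\|\kappa_t\|_W\le C(1+|t|)W(t).$$
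Moreover, as $|x|\to\infty$,
$$
\frac{(1+|x|)\,W(\rho(1+|x|))}{W(x)}=O\big(|x|^{1-2c\log(1/\rho)}\big)\longrightarrow0.\tag{9}
$$
By Appendix A, $f_b\in\mathbb L^1_W$ for all $b\in\mathcal B_\rho$.

An operator $v\mapsto\int k_xv(x)dx$ on $\mathbb L^1_W$ has norm at most $\sup_x\|k_x\|_W/W(x)$. It is compact if the set of the $k_x/W(x)$ is relatively compact. So (9) shows that the $J_b$ are uniformly bounded, that each $K_b$ is compact, and that $b\mapsto K_b$ is norm continuous on $\mathcal B_\rho$.

For a smooth $h$ whose derivatives have polynomial growth, put $H(t)=\mathbb Eh(t+\eta_1)$. The transpose of $K_b$ is
$$
K_b^\top h=H(b)-bH'(b)-H(0).\tag{10}
$$
Write $K$ for the operator of the drift $\phi x$.

**Lemma 3.** *The dimension $d$ of $\ker(I-K)$ is $0$ if $\phi\notin\mathcal R$, and is $1$ or $2$ if $\phi\in\mathcal R$. The non-zero elements of $\ker(I-K^\top)$ are polynomials of degree at least $3$.*

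*Proof.* For $m\ge1$, differentiating (10) gives
$$
(K^\top h)^{(m)}(x)=\phi^m\int h^{(m)}\,\big[(1-m)g_{\phi x}+\phi x\,g'_{\phi x}\big].
$$
Put $|h|_m=\sup|h^{(m)}|/W_{c'}$. By (9) for $c'$, we have $|K^\top h|_m\le Cm|\phi|^m|h|_m$, with $C\geq1$ independent of $m$. Fix $m$ such that $Ck|\phi|^k<1$ for all $k\ge m$. Let $\mathcal P$ be the space of polynomials of degree less than $m$.

Suppose that $v=Kv$ and that $v$ annihilates $\mathcal P$. For $h\in C_c^\infty$, Taylor's formula at $0$ gives
$$
\Big|\int hv\Big|=\Big|\int v\,(K^\top)^kh\Big|\le|(K^\top)^kh|_m\int|x|^mW_{c'}|v|\longrightarrow0\qquad(k\to\infty).
$$
Hence $v=0$. Every element of $\ker(I-K)$ annihilates $(I-K^\top)\mathcal P\subset\mathcal P$. So $d$ is at most the dimension of $\mathcal P\cap\ker(I-K^\top)$. By the Fredholm alternative, equality holds and $\ker(I-K^\top)\subset\mathcal P$.

On monomials, $K^\top$ is triangular. Its diagonal entries are $0$ in degree $0$ and $(1-k)\phi^k$ in degree $k\ge1$. Such an entry equals $1$ exactly when $k\ge3$ is odd and $\phi=-(k-1)^{-1/k}$. This happens for at most two values of $k$, because $k\mapsto\log(k-1)+k\log|\phi|$ is strictly concave. ∎

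Let $\phi\notin\mathcal R$. Choose $\mathcal U=\{b\in\mathcal B_\rho:|b-\phi x|<\delta\text{ on }[-L,L]\}$ so that
$$\|K_b-K\|\,\|(I-K)^{-1}\|\le\tfrac12\qquad\text{on }\mathcal U.$$
For $b,\tilde b\in\mathcal U$, the drifts $b_s$ of Lemma 1 lie in $\mathcal U$. So (4) gives $\|f_{\tilde b}-f_b\|_W\le C\|l_{\tilde b}-l_b\|_W$. Inequality (2) follows from
$$(\tilde b-b)f_b=l_{\tilde b}-l_b-\tilde b\,(f_{\tilde b}-f_b).\qquad∎$$

### B.4 Proof of (ii): the resonances

The case $d=2$ needs attention, because $k=3$ and $k=9$ give the same resonance $-2^{-1/3}$.

Let $(v_j)$ and $(h_i)$ be bases of $\ker(I-K)$ and $\ker(I-K^\top)$. Choose functionals $(\psi_i)$ biorthogonal to $(v_j)$, and functions $(u_j)$ biorthogonal to $(h_i)$. With $\Pi v=\sum_j\psi_j(v)u_j$, the operator $F=I-K+\Pi$ is invertible. It satisfies $Fv_j=u_j$ and $\int h_iFv=\psi_i(v)$.

Let $\beta\in C_c^\infty$ and $b=\phi x+\tau\beta$, with $\tau>0$ small. The operator $E=K_b-K$ tends to $0$ in norm as $\tau\to0$, and
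$$I-K_b=(F-E)\big(I-(F-E)^{-1}\Pi\big).$$
The resolvent identity gives
$$
\psi_i\big((F-E)^{-1}u_j\big)=\mathbf 1_{i=j}+\int h_i\,E(F-E)^{-1}u_j .
$$
Here $(F-E)^{-1}u_j\to v_j$. By (10), $E^\top h_i=-\tau\beta\,\phi x\,H_i''(\phi x)+O(\tau^2)$ uniformly. The right side is therefore $\mathbf 1_{i=j}-\tau N_{ij}(\beta)+o(\tau)$, where
$$
N_{ij}(\beta)=\int\beta(x)\,\phi x\,H_i''(\phi x)\,v_j(x)\,dx.
$$
If $\det N(\beta)\ne0$ and $\tau$ is small, then $I-K_b$ is invertible and its sign is that of $\operatorname{sgn}(F)\det N(\beta)$.

We show that $\det N(\beta)$ takes both signs. A non-zero complex combination of the $H_i''$ is a non-zero polynomial, by Lemma 3. Its product with a non-zero complex combination of the $v_j$ cannot vanish almost everywhere. So no complex matrix of rank one annihilates all the $N(\beta)$.

If $d=1$, this says that $N$ is a non-zero linear form, and we are done. If $d=2$, recall that the complex span of two independent $2\times2$ matrices contains a matrix of rank one. Hence the $N(\beta)$ form a space of dimension at least $3$. The determinant is a quadratic form of signature $(2,2)$, so it takes both signs on this space.

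We have found drifts arbitrarily close to $\phi x$ for which $I-K_b$ has either sign. Multiply them by continuous cut-offs equal to $1$ on a long interval. By the continuity of $b\mapsto K_b$, the signs are unchanged. So every set (5) around $\phi x$ contains regular drifts of both signs, and Lemma 2 concludes. ∎

### B.5 Proof of the corollaries

For Corollary 1, the case $c_g=0$ is covered by (i). If $c_g>0$, apply (iii) with $\phi=0$. The neighbourhood $\mathcal U$ contains $\mathcal B_{\rho'}$ for all small $\rho'$. We saw in B.3 that $\int gW_c<\infty$ for $c<c_g$. Conversely,
$$\Big(\int|g'|W_c\Big)^2\le\int\frac{g'^2}g\cdot\int gW_{2c}.$$

For Corollary 2, uniqueness of the minimizer follows from (2). If $V_{\theta_0}e=0$, the derivative of $l_\theta$ in the direction $e$ vanishes. Apply (2) to $b_{\theta_0}$ and $b_{\theta_0+te}$, divide by $t$, and use Fatou's lemma. The derivative of $b_\theta$ in the direction $e$ then vanishes almost everywhere, so $e=0$. ∎

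## Appendix C. Proof of Theorem 1.2

### C.1 Setting

By scaling, take $a=1$. An odd drift $b$ and its opposite have the same even invariant density, so we may take $0<\phi<1$. The density $f_0$ of the linear model is the convolution of $g$ with a probability law. Hence
$$
f_0\ge C^{-1}\langle x\rangle^{-\nu-1},\qquad|f_0^{(j)}|\le C_jf_0.\tag{11}
$$

For $\omega>0$, $g^*(\omega)$ is a positive multiple of $\omega^{\nu/2}\mathrm K_{\nu/2}(\omega)$, where $\mathrm K_{\nu/2}$ is the modified Bessel function. It is positive and extends holomorphically to $\operatorname{Re}\omega>0$. At infinity in that half-plane, it is equivalent to a multiple of $\omega^{(\nu-1)/2}e^{-\omega}$ [DLMF, §§10.32, 10.40]. Cauchy's estimates give, outside any fixed neighbourhood of $0$,
$$
|(g^*)^{(j)}|\le C_j|\omega|^\nu e^{-|\omega|},\qquad|(1/g^*)^{(j)}|\le C_je^{|\omega|}.\tag{12}
$$
Near $0$ we have $1-g^*=O(\omega^2)$. Also, $\omega^j(g^*)^{(j)}$ is bounded, because $(x^jg)^{(j)}$ is integrable.

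The entire function $\Delta(z)=1-(1-z)\phi^z$ has finitely many zeros in each vertical strip. We can therefore choose $\delta\in(0,\frac14)$ such that, with
$$
r=\nu+1+2\delta,\qquad s=r+1-\delta=\nu+2+\delta,\qquad\alpha=\delta\phi/2,
$$
it has no zero on the line $\operatorname{Re}z=r+\frac12$.

Let $\chi_m=\chi(\cdot-m)$, $m\in\mathbb Z$, be a smooth partition of unity, with $\chi$ even and supported in $(-1,1)$. Let $\mathcal Y$ be the space of odd real functions $p$ with
$$
\|p\|_{\mathcal Y}=\sum_me^{-\alpha|m|}\|\chi_mp\|_{H^r}<\infty.
$$
Define
$$
\mathsf T_0D(\omega)=-\phi\,\omega\frac d{d\omega}\big[D(\phi\omega)\big],\qquad\mathsf Tp=\mathsf T_0(g^*p).
$$
The space $\mathcal X=\{p\in\mathcal Y:\mathsf Tp\in\mathcal Y\}$ is a Banach space for the graph norm. We shall look for the invariant density in the form $f_0+v$, with $v^*=\omega g^*p$ and $p\in\mathcal X$. The linearized equation will be $p=\mathsf Tp$.

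The next lemma handles the singularity of $g^*$ at $0$.

**Lemma 4.** *Let $\psi$ be even and continuous, with $\omega\psi\in H^r$.*

*(a) For odd $D\in H^r$, we have $\|\psi D\|_{H^r}\le C\|\omega\psi\|_{H^r}\|D\|_{H^r}$.*

*(b) If $\psi(0)=0$, the map $D\mapsto\psi D$ is compact from $\{D\text{ odd}:D,\ \omega D'\in H^r\}$ to $H^r$.*

*(c) The hypothesis holds for $\psi=g^*$, and for $\psi=\zeta/g^*$ with $\zeta\in C_c^\infty$ even.*

*Proof.* (a) First let $\psi=\Psi^*$ be a test function, and write $D=V^*$. Since $\int V=0$,
$$
(\Psi*V)(y)=\int_{|x|>|y|/2}\Psi(y-x)V(x)dx+\int_{|x|\le|y|/2}\big[\Psi(y-x)-\Psi(y)\big]V(x)dx,
$$
where we also used that $V$ is odd. The first term has $\mathbb L^2_r$ norm at most $C\|\Psi\|_1\|V\|_{\mathbb L^2_r}$. In the second, $\langle y\rangle\le2\langle y-ux\rangle$ for $0\le u\le1$. Minkowski's inequality bounds its norm by $C\|\Psi'\|_{\mathbb L^2_r}\|xV\|_1$. As $r>3/2$,
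$$\|\Psi\|_1\le\|x\Psi'\|_1\le C\|\Psi'\|_{\mathbb L^2_r},\qquad\|xV\|_1\le C\|V\|_{\mathbb L^2_r}.$$
For general $\psi$, approximate $\omega\psi$ in $H^r$ by odd test functions $\omega\psi_k$. Since $H^r$ embeds in $C^1$, we have $\psi_k\to\psi$ uniformly, and the bound passes to the limit.

(b) We can take $\psi_k(0)=0$, so that $\psi_kD=(\psi_k/\omega)\,\omega D$ with $\psi_k/\omega$ a test function. The function $\omega D$ is locally bounded in $H^{r+1}$. By Rellich's theorem, $D\mapsto\psi_kD$ is compact, and these maps converge in norm by (a).

(c) We have $g'\in\mathbb L^2_r$ because $r<\nu+\frac32$. Next, write
$$\frac{\omega\zeta}{g^*}=\sum_{j<k}\omega\zeta(1-g^*)^j+\frac{\omega\zeta(1-g^*)^k}{g^*}.$$
The terms of the sum lie in $H^r$ by (a). For large $k$, the bounds near $0$ show that the remainder has more than $r$ continuous derivatives. ∎

### C.2 The linearized equation

**Lemma 5.** *The operator $I-\mathsf T:\mathcal X\to\mathcal Y$ has a bounded right inverse $\mathsf S$, and its kernel has infinite dimension.*

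*Proof.* In Steps 1 and 2 we solve the equation up to a compact error. Functions constructed on $\omega>0$ are extended to odd functions when regarded as elements of $\mathcal Y$.

*Step 1: high frequencies.* For $m\ge3$, put $h_m=e^{-(1+\phi)m/2}$. Suppose that $u$ and $p^+$ are supported in $[m-2,m+2]$, and that for some $B$,
$$
\|u\|_{H^r}\le Ch_mB,\qquad\|p^+\|_{H^{r+1}}\le Ch_m^{-1}B.\tag{13}
$$
Set $p^-(\omega)=u(\omega/\phi)/(\phi g^*(\omega))$, so that $\mathsf Tp^-=-\omega u'$.

The functions $p^-$ and $\mathsf Tp^+$ are supported within a bounded distance of $\phi m$ and $m/\phi$ respectively. By (12), their $H^r$ norms are at most $Ce^{\phi m}h_mB$ and $Cm^{\nu+1}e^{-m}h_m^{-1}B$. Thus
$$
\|p^-\|_{\mathcal Y}+\|\mathsf Tp^+\|_{\mathcal Y}\le\epsilon_m\,e^{-\alpha m}B,\qquad\epsilon_m=Cm^{\nu+1}e^{-(1-\phi)(1/2-\alpha)m}\to0.\tag{14}
$$

Given $p\in\mathcal Y$, let $q=\chi_mp/\omega$, and let $\varrho$ be a standard mollifier of width $h_m$. Write $q=\varrho*q+u'$, with $u$ compactly supported, and put $p^+=\omega\,(\varrho*q)$.

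The map $q\mapsto u$ is a Fourier multiplier bounded by $C\min(h_m,1/|x|)$. So (13) holds with $B=\|\chi_mp\|_{H^r}$, and $\|p^+\|_{H^r}+\|\omega u'\|_{H^r}\le CB$. Moreover,
$$
(I-\mathsf T)(p^++p^-)=\chi_mp+(p^--\mathsf Tp^+).
$$
For each $m$, the error $p^--\mathsf Tp^+$ is bounded in $H^{r+1}$ and has fixed compact support. It is therefore a compact function of $p$. By (14), the sum of the errors over $m\ge3$ is compact on $\mathcal Y$, and the sum of the $p^++p^-$ defines a bounded map from $\mathcal Y$ to $\mathcal X$.

*Step 2: low frequencies.* Write $p_0=\sum_{|m|\le2}\chi_mp=-iQ^*$, with $Q\in\mathbb L^2_r$ odd and real. Before Fourier transformation, $I-\mathsf T_0$ is the operator
$$V\mapsto V-(xV)'(\cdot/\phi).$$
On $(0,\infty)$ it multiplies $x^{-z}$ by $\Delta(z)$. On the line $\operatorname{Re}z=r+\frac12$ we have $|\Delta(z)|\ge(1+|z|)/C$. By Plancherel's theorem for the Mellin transform, there is an odd real solution $V$ with right side $Q$, such that $V$ and $xV'$ are bounded in $\mathbb L^2(|x|^{2r}dx)$ by $C\|Q\|_{\mathbb L^2_r}$.

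Let $\zeta$ be an even test function equal to $1$ on $[-3,3]$, and put $D=-i((1-\zeta)V)^*$. Then $D$ and $\omega D'$ are bounded in $H^r$. The remainder $e=D-\mathsf T_0D-p_0$ is the Fourier transform of a function with fixed compact support and bounded $\mathbb L^2$ norm.

By Lemma 4, $\zeta D/g^*$ is bounded in $\mathcal X$, and
$$
(I-\mathsf T)\frac{\zeta D}{g^*}=p_0+\zeta(\phi\omega)\,e+\Big(\frac\zeta{g^*}-\zeta(\phi\omega)\Big)D+\phi^2\omega\,\zeta'(\phi\omega)D(\phi\omega).
$$
The second and fourth terms are bounded in $H^{r+1}$, with fixed compact support. The third is compact by Lemma 4(b).

Steps 1 and 2 give a bounded $\mathsf S_0:\mathcal Y\to\mathcal X$ such that $(I-\mathsf T)\mathsf S_0-I$ is compact. The range of $I-\mathsf T$ is therefore closed and of finite codimension.

*Step 3: the range is dense.* Let $p$ be an odd test function of Gevrey class 2, supported away from $0$. With $\gamma_j(t)=g^*(\phi^{-j}e^t)$,
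$$
(\mathsf T^kp)(\phi^{-k}e^t)=(-\phi)^k\,\partial_t\Big(\gamma_{k-1}\partial_t\big(\cdots\partial_t(\gamma_0\,p(e^t))\big)\Big).
$$
The variable $t$ ranges over a fixed compact set. There, Cauchy's estimates give $|\gamma_j^{(i)}|\le C\,i!\,e^{-c_2\phi^{-j}}$ for some $c_2>0$. By Leibniz's rule, any fixed derivative of the right side is at most $\exp(Ck\log(k+1)-c_2\phi^{1-k})$. Hence $\mathsf T^kp\to0$ in $\mathcal Y$. Since $p-\mathsf T^kp$ lies in the range, so does $p$.

A functional annihilating the range is therefore a distribution supported at $0$, and locally in $H^{-r}$. It has the form $p\mapsto\sum a_jp^{(j)}(0)$, where the sum is over odd $j<r-\frac12$.

Suppose that it is non-zero, and let $j$ be the largest index with $a_j\ne0$. The function $p=\omega^j\zeta/g^*$ lies in $\mathcal X$, and near $0$,
$$(I-\mathsf T)p=(1+j\phi^{j+1})\,\omega^j+o(\omega^j).$$
The functional does not vanish on this element of the range, which is a contradiction.

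Thus $I-\mathsf T$ is onto. The Fredholm operator $(I-\mathsf T)\mathsf S_0$ has a bounded right inverse on its own range. Choosing preimages on a finite-dimensional complement gives $\mathsf S$.

*Step 4: the kernel.* Take $u=\chi_m(\omega)\sin(\omega/h_m)$ and $p^+=\omega u'$. For each $\sigma\ge0$, the norm $\|u\|_{H^\sigma}$ is of exact order $h_m^{-\sigma}$. So (13) holds with $B=\|p^+\|_{H^r}$. We have
$$(I-\mathsf T)(p^+-p^-)=-(p^-+\mathsf Tp^+).$$
Hence $p^+-p^-+\mathsf S(p^-+\mathsf Tp^+)$ lies in the kernel. By (14), it differs from $p^+$ by $o(\|p^+\|_{\mathcal Y})$ in $\mathcal Y$.

The supports of the $p^+$ escape to infinity with $m$. After normalization in $\mathcal Y$, these elements of the kernel have no convergent subsequence. So the kernel has infinite dimension. ∎

### C.3 The nonlinear equation

*Size of the perturbation.* For $p\in\mathcal X$, define an even real function $v$ by $v^*=\omega g^*p$. Then $\int v=0$ and
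$$(v^*)'(\omega)=(g^*p)(\omega)-\phi^{-1}(\mathsf Tp)(\omega/\phi).$$
By (12) and Lemma 4,
$$
\|\chi_mv^*\|_{H^r}\le C\langle m\rangle^{\nu+1}e^{-(1-\alpha)|m|}\|p\|_{\mathcal X},\qquad\|\chi_mv^*\|_{H^{r+1}}\le Ce^{\alpha|m|/\phi}\|p\|_{\mathcal X}.
$$
Our choice of $\alpha$ gives $(1-\delta)\alpha/\phi<\delta(1-\alpha)$. By interpolation, $\|\chi_mv^*\|_{H^s}$ decreases exponentially in $|m|$. So every derivative of $v$ lies in $\mathbb L^2_s$. With Sobolev's inequality,
$$
\|v\|_{\mathbb L^2_s}\le C\|p\|_{\mathcal X},\qquad|v^{(j)}(x)|\le C_j\|p\|_{\mathcal X}\langle x\rangle^{-\nu-2-\delta}.\tag{15}
$$

For small $p$, (11) shows that $f=f_0+v$ is a positive probability density. Put
$$
b=\frac{\phi xf_0}{f}=\phi x+\beta,\qquad\beta=-\frac{\phi xv}{f_0+v}.
$$
By construction, $bf=l_0$. By (11) and (15),
$$
|\beta^{(j)}(x)|\le C_j\|p\|_{\mathcal X}\langle x\rangle^{-\delta}.\tag{16}
$$

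*Invariance.* The density $f$ is invariant for $b$ if and only if $f^*=g^*\int e^{i\omega b}f$. Expand $e^{i\omega\beta}$ in series, which is allowed because $\beta$ is bounded. Using $\beta f=-\phi xv$, we get
$$
\int e^{i\omega b}f=f_0^*(\phi\omega)+v^*(\phi\omega)-\phi\omega\,(v^*)'(\phi\omega)+\sum_{k\ge2}\frac{(i\omega)^k}{k!}\,q_k^*(\phi\omega),
$$
where $q_k=-\phi xv\beta^{k-1}$. We have $f_0^*(\omega)=g^*(\omega)f_0^*(\phi\omega)$, and the next two terms add up to $\omega\mathsf Tp$. Invariance is therefore equivalent to
$$
(I-\mathsf T)p=\mathsf N(p),\qquad\mathsf N(p)=\sum_{k\ge2}\frac{i^k\omega^{k-1}}{k!}\,q_k^*(\phi\omega).\tag{17}
$$

Each term of $\mathsf N$ is odd and real, since $q_k$ has the parity of $k$. The exponential weight in the norm of $\mathcal Y$, and the identity $r+1=s+\delta$, give
$$
\frac1{k!}\|i^k\omega^{k-1}q_k^*(\phi\omega)\|_{\mathcal Y}\le C^k\|q_k\|_{\mathbb L^2_r}\le C^k\|v\|_{\mathbb L^2_s}\|\langle x\rangle^\delta\beta\|_\infty^{k-1}.
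$$
The map $p\mapsto v$ is linear and bounded. The map $p\mapsto\langle x\rangle^\delta\beta\in\mathbb L^\infty$ is given near $0$ by a convergent geometric series. So $\mathsf N:\mathcal X\to\mathcal Y$ is analytic near $0$, and $\mathsf N(p)=O(\|p\|_{\mathcal X}^2)$.

*Conclusion.* By Lemma 5, choose linearly independent $e_1,\dots,e_d\in\ker(I-\mathsf T)$. The analytic implicit function theorem solves
$$
p=\sum_j\theta_je_j+\mathsf S\,\mathsf N(p)
$$
for small $\theta$. The solution $p_\theta$ satisfies (17), so the corresponding drift $b_\theta$ has numerator $l_0$. This is (i), and (ii) follows from (16).

The last equation shows that $p_\theta$ determines $\theta$, and that $\partial_jp_\theta=e_j$ at $0$. The linear map $p\mapsto v/f_0\in\mathbb L^\infty$ is bounded and injective, which gives (iii). ∎

## Appendix D. Proofs of the propositions and applications

### D.1 Proposition 1

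Let $\mathcal M$ be the set of probability measures $\mu$ with $\int|t|\,d\mu\le\|l\|_1$. It is convex and weakly compact. For $\mu\in\mathcal M$, let $F_\mu=g*\mu>0$, and let $\Phi(\mu)$ be the image of $F_\mu(x)dx$ under $l/F_\mu$. The first absolute moment of $\Phi(\mu)$ is $\|l\|_1$, so $\Phi(\mu)\in\mathcal M$.

If $\mu_k\to\mu$ weakly, then $F_{\mu_k}\to F_\mu$ pointwise, and in $\mathbb L^1$ by Scheffé's lemma. Hence $\Phi$ is continuous. The Schauder–Tychonoff theorem gives a fixed point $\mu$. Then $F_\mu$ is invariant for the drift $l/F_\mu$. ∎

### D.2 The Gaussian model

By scaling, take $\sigma=1$. Since $\partial_t\kappa_t=-tg''(\cdot-t)$ and $\|g''\|_1=4g(1)$,
$$\|\kappa_t\|_1\le2g(1)t^2<0.99\qquad\text{for }|t|\le1.43.$$
If two drifts bounded by $1.43$ have the same numerator, (4) gives $\|v\|_1\le0.99\|v\|_1$. So their invariant densities are equal, and so are the drifts.

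Now let $t=1.6$ and $A=(-\infty,-2.2)\cup(0,2.2)$. Up to a null set, $-A$ is the complement of $A$. Put $G(y)=\int_{-\infty}^{y-t}g+t\,g(y-t)$. Then
$$
\int_A\kappa_t=G(-2.2)+G(2.2)-G(0)-\tfrac12>0+1.258-0.233-0.5>\tfrac12.
$$
Consider the drift $t(1_A-1_{-A})1_{[-R,R]}$, whose operator has rank at most two. We have $\kappa_{-t}(y)=\kappa_t(-y)$ and $\int\kappa_t=0$. So its determinant tends, as $R\to\infty$, to $1-2\int_A\kappa_t<0$.

For large $R$, this drift is regular with sign $-1$. So are its close continuous approximations of norm less than $1.6$. The zero drift has sign $+1$. Lemma 2, applied to the continuous compactly supported drifts with $\|b\|_\infty<1.6$, proves Proposition 2. ∎

### D.3 The SV model

The density $f_0$ is bounded and has finite variance, so $l_0\in\mathbb L^1\cap\mathbb L^2$. We have $l_0^*=-i\phi(f_0^*)'$ and, for every $k$,
$$f_0^*(\omega)=f_0^*(\phi^k\omega)\prod_{j<k}g^*(\phi^j\omega).$$
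Both $f_0^*$ and its derivative are bounded. By (12), after rescaling, $l_0^*=O(e^{-a'|\omega|})$ for every $a'<a/(1-|\phi|)$. Since $1/|f_\varepsilon^*(\omega)|\le e^{\pi|\omega|/2}$, the function $u_{l_0}$ is integrable. The contrast is thus well defined, and it is constant because $l_\theta=l_0$.

By Theorem 1.2(iii), the real functions $\partial_jf^*_\theta|_{\theta=0}$ are linearly independent. There are therefore frequencies $\omega_1,\dots,\omega_d$ for which $\theta\mapsto(f^*_\theta(\omega_j))_{j\le d}$ is a diffeomorphism near $0$. Its coordinates are the expectations of
$$
\frac1n\sum_{k=1}^n\operatorname{Re}\frac{e^{i\omega_jY_k}}{f^*_\varepsilon(\omega_j)} .
$$
These are averages of bounded functions of the geometrically ergodic chain $(X_k,\varepsilon_k)$. They satisfy the central limit theorem [MT09, Theorem 17.0.1]. Inverting the diffeomorphism and applying the delta method proves Proposition 3. ∎
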